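# A common truncation level can defeat every basis in functional worst-risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-risk minimization selects the regression kernel that predicts best over a family of shifted environments. One method of Kennerberg and Wit for functional structural equation models expands the response and all covariates in a single orthonormal basis and truncates all expansions at the same level. We construct a Gaussian model with two covariates in which the worst-risk minimizer exists and is unique at every robustness level, yet the truncated kernels diverge in $L^2$ in every orthonormal basis. The plug-in estimator is inconsistent for every choice of basis and common level made independently of the sample. We then show that separate levels remove the obstruction. If the covariates have an injective second moment operator in the shifted environment, there is one basis, with a sequence of levels for each covariate, in which the truncated kernels converge at every positive robustness level where a minimizer exists. Under fourth moments, a choice of basis and levels from the data gives a consistent estimator. The proof rests on a dimension-free maximal volume theorem for products of nested subspaces.

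## 1. Introduction

A predictor fitted in one environment may perform badly in another. When the environments share a causal structure, the differences between them carry information about future shifts. Peters et al. (2016) used this information for *invariant causal prediction*. Rothenhäusler et al. (2021) introduced *anchor regression*, which minimizes the largest risk over a set of shifts, and Kania and Wit (2022) obtained a guarantee of this kind from two environments through *causal regularization*.

Kennerberg and Wit (2025) extended the latter approach to functional structural equation models (SEMs). They give two ways to compute the worst-risk minimizer. The first uses the joint eigenfunctions of the covariates. The second keeps the first $n$ coefficients of every curve in an orthonormal (ON) basis of the user's choice. Their Theorem 4.3 shows that the second method converges if its coefficient sequence is precompact. This leaves the question of whether every model with a minimizer has a basis that meets the condition.

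It is known that a particular basis can fail. Seidman (1980) constructed an ill-posed equation with unbounded least-squares projections, and Ghiglietti et al. (2017) gave an example in functional regression. Natterer (1977) found a sufficient condition for convergence, and Kindermann (2016) reviews and extends the known criteria. Cardot and Johannes (2010) and Comte and Johannes (2012) control the problem through assumptions that link the basis to the covariance. These works take the approximating spaces as given. With one covariate, a change to the eigenbasis always restores convergence.

We show that with two covariates no change of basis need help, and that for any number of covariates one basis suffices once the truncation levels may differ. The first result uses a dimension count related to the proof that the unilateral shift is not quasitriangular (Halmos, 1968). The second starts from the *maximal volume principle* (Gu and Eisenstat, 1996; Goreinov and Tyrtyshnikov, 2001; Damle et al., 2024), which bounds a projection by exchanging one vector at a time. A shared basis forces the retained subspaces to be nested, and a single exchange usually destroys this property. Our main technical result is that the maximal volume choice remains well conditioned under this constraint, with a bound independent of the dimension. The diagonal rescaling in its proof is in the spirit of algebraic shifting (Kalai, 2002).

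Section 2 describes the model and the example. In Section 3 we prove divergence in every basis. Section 4 gives the convergence theorem for separate levels, assuming an injective second moment operator. Section 5 treats the corresponding estimators. The proofs are collected in the supplementary materials at the end.

## 2. Functional structural equation models

Let $H=L^2([0,1])$, over the reals. We identify a kernel $\beta=(\beta(1),\dots,\beta(p))\in L^2([0,1]^2)^p$ with a Hilbert–Schmidt operator $H^p\to H$. Its Hilbert–Schmidt norm $\|\beta\|_2$ equals the $L^2$ norm of the kernel. Vector and operator norms are written $\|\cdot\|$, and $P_V$ is the orthogonal projection onto $V$.

### 2.1. Two environments and the worst risk

As in Kennerberg and Wit (2025), the environment with shift $A$ is
$$(Y^A,X^A)=\mathcal S(A+\epsilon)\in H\times H^p .$$
Here $\mathcal S$ is bounded and linear, $A$ and $\epsilon$ are independent and square integrable, and $\epsilon$ is centred. We observe one shifted environment $A$ and the environment $O$ with zero shift. The risk is $R_A(\beta)=\mathbb E\|Y^A-\beta X^A\|^2$.

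For a robustness level $\gamma>0$, let $C^\gamma(A)$ consist of all square integrable shifts $A'$ with $\mathbb E[A'\otimes A']\preceq\gamma\,\mathbb E[A\otimes A]$. The difference $R_{A'}-R_O$ is linear and increasing in this second moment. This gives the worst-risk decomposition of Kennerberg and Wit,
$$R^\gamma(\beta):=\sup_{A'\in C^\gamma(A)}R_{A'}(\beta)=\gamma R_A(\beta)+(1-\gamma)R_O(\beta).$$
Put
$$K_\gamma=\gamma\,\mathbb E[X^A\otimes X^A]+(1-\gamma)\,\mathbb E[X^O\otimes X^O].$$
Since $0\preceq K_0\preceq K_1$,
$$(\gamma\wedge1)K_1\preceq K_\gamma\preceq(\gamma\vee1)K_1.\tag{1}$$
We assume throughout that $K_1$ is injective. If $R^\gamma$ has a minimizer $\beta^\gamma$, then
$$R^\gamma(\beta)-R^\gamma(\beta^\gamma)=\|(\beta-\beta^\gamma)K_\gamma^{1/2}\|_2^2,$$
so the minimizer is unique.

### 2.2. Truncated minimizers

A *sieve* $\mathbf V=(V_0;V_1,\dots,V_p)$ consists of a closed subspace $V_0\subseteq H$ for the response and finite-dimensional subspaces $V_i\subset H$ for the covariates. Let $\beta^\gamma_{\mathbf V}$ minimize $R^\gamma$ subject to $\beta(i)=P_{V_0}\beta(i)P_{V_i}$ for all $i$.

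Write $W=V_1\times\dots\times V_p$, and let $Q_W^\gamma$ be the projection onto $W$ that is orthogonal for $\langle K_\gamma\cdot,\cdot\rangle$. When $\beta^\gamma$ exists,
$$(\beta^\gamma_{\mathbf V})^*=Q_W^\gamma(\beta^\gamma)^*P_{V_0}.\tag{2}$$

An ON basis $\{\phi_j\}$ and levels $n_0,\dots,n_p$ define the sieve $V_i=\operatorname{span}(\phi_1,\dots,\phi_{n_i})$. Sections 4.2 and 5.2 of Kennerberg and Wit (2025) use $n_0=\dots=n_p=n$. We denote that truncated minimizer by $\beta_n^\gamma$.

### 2.3. Example: a system with a proxy covariate

Let $\Sigma$ be an injective covariance operator on $H$, and let $B$ be a Hilbert–Schmidt operator with dense range. Suppose that
$$M:=\ker(B\Sigma^{1/2})\quad\text{has infinite dimension.}$$
The operator $\Gamma=B\Sigma B^*$ is injective. For $\sigma>0$ and $\rho\in\{0,1\}$, consider
$$\begin{aligned}X(1)&=A(1)+\epsilon(1),\\ Y&=BX(1)+\epsilon(0),\\ X(2)&=(1-\rho)BX(1)+\rho Y+A(2)+\epsilon(2).\end{aligned}\tag{3}$$
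The five sources are independent, centred and Gaussian. The covariance is $\Sigma$ for $A(1)$ and $\epsilon(1)$, $\sigma^2\Gamma$ for $A(2)$ and $\epsilon(2)$, and $\Gamma^2$ for $\epsilon(0)$.

If $\rho=0$, the second covariate is a noisy measurement of the signal in $Y$. If $\rho=1$, we have the chain $X(1)\to Y\to X(2)$ with shifts on both covariates, which is the graph of the running example of Kennerberg and Wit.

By independence, for $\gamma\ge0$ and with $R^0=R_O$,
$$R^\gamma(\beta)=\|(I-\rho\beta(2))\Gamma\|_2^2+(1+\gamma)\Big\{\|(B-\beta(2)B-\beta(1))\Sigma^{1/2}\|_2^2+\sigma^2\|\beta(2)\Gamma^{1/2}\|_2^2\Big\}.\tag{4}$$
The quadratic part is positive definite, so $K_1$ is injective. The normal equations give the square integrable minimizer
$$\beta^\gamma(2)=\rho\,\Gamma\big(\Gamma+(1+\gamma)\sigma^2I\big)^{-1},\qquad\beta^\gamma(1)=(I-\beta^\gamma(2))B.$$
For $\rho=0$ this is the causal kernel $(B,0)$ at every $\gamma$. For $\rho=1$ it tends to $(B,0)$ as $\gamma\to\infty$.

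**Example 2.1.** Let $\Sigma$ be the covariance of Brownian motion, and let
$$(Bx)(t)=\int_0^{t/2}x(s)\,ds .$$
The range of $B$ contains all smooth functions vanishing at zero, so it is dense. Every $h\in C_c^\infty(1/2,1)$ satisfies $h=\Sigma(-h'')$ and $Bh=0$, so $M$ has infinite dimension. Each source is a Brownian motion or the image under $B$ of a Gaussian element of $H$. All paths are therefore continuous.

## 3. Divergence in every basis

In Example 2.1 the response depends only on the first half of $X(1)$. A complete basis must eventually spend some coordinates on the second half. Every coordinate of $X(2)$, however, measures the first half. With equally many coordinates, the truncated proxy thus carries information that the truncated cause has lost. The next lemma counts these directions.

**Lemma 3.1.** *In the system (3), let $\mathbf V$ be a sieve with $V_0\supseteq V_2$. Let $0\le\eta<1$, and suppose that $\Sigma^{1/2}V_1$ has a subspace of dimension $k\ge0$ on which $\operatorname{dist}(x,M)\le\eta\|x\|$. Then, for every $\gamma>0$,*
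$$\|\beta^\gamma_{\mathbf V}(2)\|_2^2\ \ge\ (k+\dim V_2-\dim V_1)\left(\frac{1-\eta^2}{1-\eta^2+\sigma^2}\right)^2 .$$

This leads to our first main result.

**Theorem 3.2 (Divergence).** *In the system (3), let $\mathbf V^{(n)}$ be sieves such that $V_0^{(n)}\supseteq V_2^{(n)}$, the projections onto $V_1^{(n)}$ converge strongly to $I$, and $\dim V_1^{(n)}-\dim V_2^{(n)}$ is bounded above. Then*
$$\inf_{\gamma>0}\|\beta^\gamma_{\mathbf V^{(n)}}(2)\|_2\longrightarrow\infty .$$

The theorem allows the two covariates to have different bases, chosen with full knowledge of the model. In particular, it covers the following case.

**Corollary 3.3.** *In the system (3), $\|\beta_n^\gamma\|_2\to\infty$ for every ON basis and every $\gamma>0$. Neither condition in Theorem 4.3 of Kennerberg and Wit (2025) holds in any basis, although a unique minimizer exists.*

For $\rho=0$, the true value of the diverging coefficient is zero. Strong collinearity is not needed. In this case every correlation between a score of $X(1)$ and a score of $X(2)$ is at most $(1+\sigma^2)^{-1/2}$ in absolute value, and $\sigma$ is arbitrary.

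The failure concerns the kernel. By continuity, the value $R^\gamma(\beta_n^\gamma)$ still decreases to the minimal worst risk.

**Remark 3.4.** With more covariates, the levels may have to differ by a factor. In (3), take $\rho=0$ and $B:H\to H^{p-1}$, regard the last equation as defining $X(2),\dots,X(p)$, and map $Y$ to $H$ unitarily. Leave the response untruncated. The proof of Lemma 3.1, with $k=\eta=0$, gives
$$\sum_{i=2}^p\|\beta^\gamma_{\mathbf V}(i)\|_2^2\ge\frac{n_2+\dots+n_p-n_1}{(1+\sigma^2)^2},\qquad n_i=\dim V_i .$$
Convergence therefore requires $n_1\ge n_2+\dots+n_p$ eventually.

**Remark 3.5.** Some condition on $V_0$ is needed, since a user who knows $\beta^\gamma$ could take $V_0$ small and $V_i\supseteq\beta^\gamma(i)^*V_0$. The projections themselves are unstable regardless of $V_0$. Indeed, (2) and Theorem 3.2 with $V_0=H$ give $\|Q^\gamma_{W^{(n)}}\|\to\infty$. By the uniform boundedness principle, some scalar response $\langle b,X\rangle$ then has unbounded truncated coefficients, where $b$ depends on $\gamma$ and the sieves.

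## 4. Convergence with separate truncation levels

We now return to a general model. Section 4.1 contains the geometric result, and Section 4.2 applies it to worst-risk minimization.

### 4.1. Nested complements

Call a product $V_1\times\dots\times V_m$ of finite-dimensional subspaces of one Hilbert space *nested* if, of any two factors, one contains the other. Equivalently, all factors are spanned by initial segments of one ON basis.

**Theorem 4.1 (Nested complements).** *For every $m$ there is a constant $C_m$ with the following property. Let $G$ be a Euclidean space of any finite dimension, and let $E\subseteq G^m$ be a subspace that has a nested algebraic complement. Then $E$ has a nested complement $\mathcal W$ such that the projection onto $\mathcal W$ along $E$ has norm at most $C_m$.*

Applied to the graph of an operator, the theorem produces the two inequalities that underlie the criterion of Natterer (1977). From here on, $C_p$ denotes a constant that depends only on $p$ and may change between statements.

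**Proposition 4.2.** *Let $K\succeq0$ be a compact operator on $H^p$, let $\lambda>0$, and let $F\subset H$ be finite-dimensional with*
$$2P_{F^p}\preceq I+K/\lambda .\tag{5}$$
*Then there is a nested product $W\subset H^p$ containing $F^p$ such that:*

1. *$\sqrt\lambda\,\|w\|\le C_p\|K^{1/2}w\|$ for every $w\in W$;*
2. *for every $x\in H^p$ there is $w\in W$ with $\|w\|\le C_p\|x\|$ and $\|K^{1/2}(x-w)\|\le C_p\sqrt\lambda\,\|x\|$.*

*If $K$ is injective, then every finite-dimensional $F$ satisfies $2P_{F^p}\preceq\frac12I+K/\lambda$ for all sufficiently small $\lambda$.*

### 4.2. One basis for all robustness levels

**Theorem 4.3 (Convergence).** *Suppose that $K_1$ is injective. There are an ON basis of $H$ and levels $n_1(k),\dots,n_p(k)\to\infty$, depending only on $K_1$, whose product spaces $W_k$ satisfy*
$$\|Q^\gamma_{W_k}\|\le C_p\sqrt{\gamma\vee\gamma^{-1}}\qquad\text{for all }k\text{ and all }\gamma>0 .$$
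*Let $n_0(k)\to\infty$ be arbitrary, and let $\mathbf V^{(k)}$ be the resulting sieves. For every $\gamma>0$ at which $\beta^\gamma$ exists,*
$$\|\beta^\gamma_{\mathbf V^{(k)}}-\beta^\gamma\|_2\le C_p\sqrt{\gamma\vee\gamma^{-1}}\;\|\beta^\gamma-P_{V_0^{(k)}}\beta^\gamma P_{W_k}\|_2\longrightarrow0 .\tag{6}$$

Thus the truncated minimizer is within a constant factor of the best $L^2$ approximation in the sieve. The same basis and levels serve every response and every $\gamma$. No eigenvalue decay, eigenvalue spacing or bound on collinearity is assumed. By Remark 3.5, the theorem is false for $p=2$ if $|n_1(k)-n_2(k)|$ is required to stay bounded.

### 4.3. Illustration in the Brownian system

Consider Example 2.1 in the Haar basis, at a common level $n=2^j\ge2$. The retained functions are constant on $n$ equal cells. Those supported in $[1/2,1]$ with integral zero form a space of dimension $n/2-1$. For such a function $v$, $\Sigma v$ vanishes on $[0,1/2]$, so $\Sigma^{1/2}v\in M$. Lemma 3.1 with $\eta=0$ gives
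$$\|\beta_n^\gamma(2)\|_2\ge\frac{\sqrt{n/2-1}}{1+\sigma^2}.$$

To see the effect of separate levels, take $\rho=0$, $V_0=H$ and the eigenbasis of $\Sigma$. Minimizing (4) over $\beta(1)$ gives $\beta(1)=(I-\beta(2))BP_{V_1}$. Comparison with $\beta(2)=0$ then yields
$$\sigma\|\beta^\gamma_{\mathbf V}(2)\Gamma^{1/2}\|_2\le\|B(I-P_{V_1})\Sigma^{1/2}\|_2 .$$
For fixed $n_2$, the spurious coefficient therefore vanishes as $n_1\to\infty$. In this basis the kernels diverge when $n_1=n_2$, and converge to $(B,0)$ when $n_1$ grows fast enough relative to $n_2$.

## 5. Estimation of the worst-risk minimizer

We observe $N$ independent copies of the full curves in each environment, and the two samples are independent. Put
$$Z_\gamma=\gamma\,\mathbb E[Y^A\otimes X^A]+(1-\gamma)\,\mathbb E[Y^O\otimes X^O]:H^p\to H .$$
Let $\hat K_\gamma$ and $\hat Z_\gamma$ be the empirical versions of $K_\gamma$ and $Z_\gamma$. The plug-in estimator is
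$$\hat\beta^\gamma_{\mathbf V}=P_{V_0}\hat Z_\gamma\,(P_W\hat K_\gamma|_W)^{-1}P_W .$$
As in Kennerberg and Wit (2025), it is set to zero when the inverse does not exist.

### 5.1. Estimation with a common level

**Theorem 5.1.** *In the system (3) with $\rho=0$,*
$$\lim_{r\downarrow0}\ \sup_{N,\gamma,V}\ \mathbb P\Big(\|\hat\beta^\gamma_{(V;V,V)}-\beta^\gamma\|_2\le r\Big)=0,$$
*where the supremum is over all $N\ge1$, all $\gamma>0$ and all finite-dimensional $V\subset H$.*

Hence no sequence of bases and common levels gives a consistent estimator. By conditioning, this remains true if they are selected from an independent pilot sample of any size.

**Remark 5.2.** The consistency theorem in Section 5.2 of Kennerberg and Wit (2025) is stated without the precompactness condition, although its proof uses the convergence that this condition provides. The condition cannot simply be omitted. Their estimator uses discretized curves, and at each fixed level $n$ it converges to $\beta_n^\gamma$. In Example 2.1, its norm therefore tends to infinity in probability, in every basis, when the level grows slowly enough.

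### 5.2. Estimation with separate levels

Fix an ON basis $\{e_j\}$, put $F_k=\operatorname{span}(e_1,\dots,e_k)$, and let $\lambda_N\downarrow0$. Let $k_N$ be the largest $k\in\{0,\dots,N\}$ such that $F_k$ satisfies (5) with $K=\hat K_1$ and $\lambda=\lambda_N$. Apply Proposition 4.2 to these data to obtain a nested product $\hat W$. Let $\hat{\mathbf V}$ consist of its factors and any closed response space containing $F_{k_N}$.

**Theorem 5.3.** *Suppose that $K_1$ is injective and that*
$$\Delta_N:=\sum_{e\in\{0,1\}}\big(\|\hat K_e-K_e\|_2+\|\hat Z_e-Z_e\|_2\big)=o_{\mathbb P}(\lambda_N).$$
*Then $\|\hat\beta^\gamma_{\hat{\mathbf V}}-\beta^\gamma\|_2\to0$ in probability for every $\gamma>0$ at which $\beta^\gamma$ exists. If the norms of the curves have finite fourth moments, one may take $\lambda_N=N^{-1/4}$.*

The error bound in the proof holds for all permitted choices of $\hat{\mathbf V}$ simultaneously. For a nonmeasurable choice, the conclusion holds in outer probability. With only second moments, the law of large numbers gives $\Delta_N\to0$, so a suitable model-dependent sequence $\lambda_N$ still exists.

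## 6. Conclusion

With a common truncation level, the arbitrary-basis method cannot be made convergent in all functional SEMs, even by choosing the basis separately for each model. Two Gaussian covariates suffice for failure in every basis. With separate levels, a suitable shared basis exists whenever $K_1$ is injective. The counterexample does not affect the joint eigenfunction method, whose subspaces need not be products.

Our levels increase in jumps, and we do not know whether stability can always be maintained while adding one coefficient at a time. We have not determined the best constant in Theorem 4.1, and we give no efficient algorithm for the maximal volume choice.

## Supplementary materials: Proofs

### S.1. Proof of Lemma 3.1

Put $J=\Sigma^{1/2}B^*$ and $U=\Sigma^{1/2}V_1$. The operator $J$ is injective, its range is orthogonal to $M$, and $J^*J=\Gamma$.

**Step 1: Diagonalize the proxy coefficient.** Expand the norms in (4) along ON bases of $V_0$ and $V_0^\perp$. For each basis vector $y\in V_0$, the pair $(a,b)=(\beta^\gamma_{\mathbf V})^*y$ minimizes
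$$\frac{\|\Gamma(y-\rho b)\|^2}{1+\gamma}+\|J(y-b)-\Sigma^{1/2}a\|^2+\sigma^2\|Jb\|^2$$
over $V_1\times V_2$. The minimizer is linear in $y$, so this holds for all $y\in V_0$. After eliminating $a$, we see that $b$ minimizes $q(y-b)+\sigma^2\|Jb\|^2$, where
$$q(x)=\operatorname{dist}(Jx,U)^2+\frac{\rho\|\Gamma x\|^2}{1+\gamma}.$$

Choose a basis $\{y_l\}$ of $V_2$ that is orthonormal for $\|J\cdot\|^2$ and diagonalizes $q$, and put $\mu_l=q(y_l)$. Since $y_l\in V_0$,
$$\beta^\gamma_{\mathbf V}(2)^*y_l=\frac{\mu_l}{\mu_l+\sigma^2}\,y_l .$$

**Step 2: Count dimensions.** Let $U'\subseteq U$ be the subspace in the statement. The vectors $x\in V_2$ with $Jx\perp U\ominus U'$ form a space of dimension at least $\dim V_2-(\dim V_1-k)$. Since $Jx\perp M$, they satisfy
$$\|P_UJx\|=\|P_{U'}Jx\|\le\eta\|Jx\| .$$
Thus $q(x)\ge(1-\eta^2)\|Jx\|^2$ on this space. By the min–max principle, at least $k+\dim V_2-\dim V_1$ of the $\mu_l$ are at least $1-\eta^2$. The lemma follows from Schur's inequality, which bounds the sum of the squared moduli of the eigenvalues by the squared Hilbert–Schmidt norm. ∎

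### S.2. Proof of Theorem 3.2 and Corollary 3.3

Put $U_n=\Sigma^{1/2}V_1^{(n)}$. Then $P_{U_n}\to I$ strongly, because this holds on the dense range of $\Sigma^{1/2}$.

Fix a subspace $M_k\subset M$ of dimension $k$. For large $n$ we have $\|z-P_{U_n}z\|\le\|z\|/3$ on $M_k$. Hence $P_{U_n}M_k$ has dimension $k$ and satisfies the hypothesis of Lemma 3.1 with $\eta=1/2$. The resulting bound does not depend on $\gamma$, and $k$ is arbitrary. This proves the theorem.

The sieves of any ON basis with a common level satisfy its assumptions. The $\ell^2$ norm of the coefficients of $\beta_n^\gamma$ equals $\|\beta_n^\gamma\|_2$, so the coefficient sequence has no convergent subsequence. Both conditions of Kennerberg and Wit require one. ∎

### S.3. Proof of Theorem 4.1

In this proof $C$ depends only on $m$. Let $d$ be the codimension of $E$; we may assume $d\ge1$. We work in the exterior power $\bigwedge^d(G^m)$ with its usual inner product. Linear maps act on wedge products factor by factor, and an operator on $G$ acts on $G^m$ coordinatewise. For $x\in G$, let $x^{[i]}$ be its copy in the $i$th coordinate. Call a $d$-vector *nested* if it is the wedge product of a basis of a nested product. Invertible operators on $G$ preserve this property.

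**Step 1: Maximize the volume and rescale.** Take $\Lambda:G^m\to\mathbb R^d$ with kernel $E$, and define a linear functional by
$$f(x_1\wedge\dots\wedge x_d)=\det(\Lambda x_1,\dots,\Lambda x_d).$$
The nested unit $d$-vectors form a compact set. By hypothesis, $f$ does not vanish identically on it. Let $\omega$ maximize $|f|$ there, and normalize $f$ so that $f(\omega)=1$. The corresponding subspace $\mathcal W=U_1\times\dots\times U_m$ is a complement of $E$.

Let $\Pi$ be the projection onto $\mathcal W$ along $E$, and put $T=\Pi|_{\mathcal W^\perp}$. It suffices to bound $\|T\|$. We have $f(\omega')=\langle\Pi\omega',\omega\rangle$ for all $\omega'$, and
$$|f(\omega')|\le\|\omega'\|\qquad\text{for nested }\omega'.\tag{7}$$

Relabel the coordinates so that
$$G=:U_0\supseteq U_1\supseteq\dots\supseteq U_m\supseteq U_{m+1}:=\{0\}.$$
The *layers* are $G_k=U_k\ominus U_{k+1}$ for $0\le k\le m$, and some of them may be zero. We order them by their index. Thus $U_i=\bigoplus_{k\ge i}G_k$. For $0<t\le1$ define
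$$D_tx^{[i]}=t^{2(i-k)-1}x^{[i]},\qquad x\in G_k .$$
In each coordinate, $D_t$ is a scalar multiple of the same invertible operator, so it preserves nested products. Its exponents lie in $[1-2m,-1]$ on $\mathcal W$ and in $[1,2m-1]$ on $\mathcal W^\perp$. Put $T_t=D_t^{-1}TD_t$ and $\delta(t)=\|T_t\|$. Then
$$\delta(t)\le t^2\|T\|,\qquad\|T\|\le t^{2-4m}\delta(t).\tag{8}$$
Also put
$$f_t(\omega')=\langle D_t^{-1}\Pi D_t\,\omega',\omega\rangle=\frac{f(D_t\omega')}{\det(D_t|_{\mathcal W})}.$$

Any ON bases of the layers give ON bases of $\mathcal W$ and $\mathcal W^\perp$. A coordinate $d$-vector has *order* $l$ if it arises from $\omega$ by replacing $l$ basis vectors of $\mathcal W$ with $l$ basis vectors of $\mathcal W^\perp$. On such a vector, $f_t$ is an $l\times l$ minor of $T_t$ up to sign, so its absolute value is at most $\delta(t)^l$. Moreover, $D_t/\det(D_t|_{\mathcal W})$ multiplies this $d$-vector by a positive number at most $t^{2l}$. By (7),
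$$|f_t(\omega')|\le t^{2l}\|\omega'\|\quad\text{if }\omega'\text{ is nested and has only terms of order at least }l.\tag{9}$$

Fix $t$ with $\delta(t)\le1$, and put $\varepsilon=t^2+\delta(t)^2$. For $u\in U_j^\perp$ and $v\in U_i$, let
$$b_{ij}(u,v)=\langle T_tu^{[j]},v^{[i]}\rangle .$$
In Steps 2–5 we prove
$$|b_{ij}(u,v)|\le C\varepsilon\|u\|\|v\| .\tag{10}$$

**Step 2: Realize an exchange up to terms of higher order.** Let $i\ne j$, $U_i\ne\{0\}$ and $U_j\ne G$. Put $S=U_i\cap U_j^\perp$, so that $\langle u,v\rangle=\langle P_Su,P_Sv\rangle$. Let $G_a$ be the lowest nonzero layer of $U_i$, and let $G_b$ be the highest nonzero layer of $U_j^\perp$. Write $\bar v=P_{G_a}v$ and $\bar u=P_{G_b}u$.

Call $(u,v)$ *allowed* if $u\perp v$ or $\dim S=1$. Call it *good* if, in addition, $\bar u\ne0$ and $\bar v\ne0$. Every allowed pair satisfies
$$\langle u,v\rangle=\langle\bar u,\bar v\rangle .\tag{11}$$
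Indeed, if $a=b$ then $S=G_a$. If $a\ne b$ then $\dim S\ne1$, and both sides vanish.

Let $(u,v)$ be good. Replace $U_i$ by $U_i\cap\bar v^\perp$ and $U_j$ by $U_j+\mathbb R\bar u$. The first new space lies between $U_{a+1}$ and $U_a$, and the second between $U_{b+1}$ and $U_b$. The product therefore stays nested if $a\ne b$. If $a=b$ and $\bar u\perp\bar v$, the second new space is contained in the first. If $a=b$ and $\dim S=1$, the two factors are interchanged. In all cases $\bar u^{[j]}\wedge\iota_{\bar v^{[i]}}\omega$ is nested, where the contraction $\iota_x$ is the adjoint of $x\wedge\cdot$.

Define operators on $G$ by
$$g_1x=x-\frac{\langle v-\bar v,x\rangle}{\|\bar v\|^2}\,\bar v,\qquad g_2x=x+\frac{\langle\bar u,x\rangle}{\|\bar u\|^2}\,(g_1^{-1}u-\bar u),\qquad g=g_1g_2 .$$
Each of $g_1-I$ and $g_2-I$ maps every layer into the sum of the strictly lower layers. Hence $g$ is invertible and $\langle g\omega,\omega\rangle=1$. Thus $g\omega=\omega+\zeta$, where $\zeta$ has only terms of order at least one.

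By construction, $g\bar u=u$ and $g_1^*v=\bar v$. By (11),
$$\langle g_1^{-1}u-\bar u,\bar v\rangle=\langle u,v\rangle-\langle\bar u,\bar v\rangle=0,$$
so $g^*v=g_2^*\bar v=\bar v$. Using $\iota_xg=g\,\iota_{g^*x}$, we obtain the nested vector
$$\omega'=g\big(\bar u^{[j]}\wedge\iota_{\bar v^{[i]}}\omega\big)=u^{[j]}\wedge\iota_{v^{[i]}}\omega+u^{[j]}\wedge\iota_{v^{[i]}}\zeta .\tag{12}$$
The first summand has order one, and $f_t$ takes the value $b_{ij}(u,v)$ on it. The second has only terms of order at least two.

**Step 3: Make the bound independent of the dimension.** Given an allowed pair of unit vectors, choose $G'_k\subseteq G_k$ of dimension $\min(2,\dim G_k)$ containing their components in $G_k$. Put $G'=\bigoplus_kG'_k$, and use ON bases of the layers that extend ON bases of the $G'_k$. The dimension of $S\cap G'$ is zero, one or at least two exactly when that of $S$ is.

For any good pair in $G'$, the operator $g$ preserves $G'$ and is the identity on its orthogonal complement. The expansion of (12) therefore involves only replacements within $(G')^m$, and has at most $C$ terms. Up to sign, its coefficients depend only on $i$, $j$, the dimensions of the $G'_k$ and the coordinates of the pair. Apply (9) with $l=1$ to $\omega'$, and bound each minor of order at least two by $\delta(t)^2$. This bounds $|b_{ij}|$ at the pair by $\varepsilon$ times a constant that depends only on those data.

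Good pairs are dense among the allowed pairs in $G'$. This is clear if $\dim S\le1$, since every pair is then allowed. If $\dim S\ge2$, both $G_a$ and $G_b$ lie in $S$. First perturb $P_Su$ and $P_Sv$ within $S\cap G'$ so that they are nonzero and still orthogonal. Then apply a small generic rotation of $S\cap G'$ to both.

It follows that the tensors $u\otimes v$ of good pairs span the same linear space as those of allowed pairs. Fix a basis of this space that consists of tensors of good pairs. In coordinates, this choice depends only on $i$, $j$ and the dimensions of the $G'_k$, for which there are at most $m^23^{m+1}$ possibilities. The tensor of an allowed unit pair therefore has coefficients bounded by $C$ in this basis. This proves (10) for allowed pairs.

**Step 4: Interchange two factors.** For $i\ne j$ it remains to treat $\dim S\ge2$. In this case $U_i=U_j\oplus S$. Interchanging $U_i$ and $U_j$ gives a nested coordinate vector of order $\dim S$. By (9), the determinant of $b_{ij}$ on $S\times S$ is at most $t^{2\dim S}$ in absolute value. Its least singular value is thus at most $t^2$, and some unit $x\in S$ satisfies $|b_{ij}(x,x)|\le t^2$.

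For any unit $y\in S$, the vectors $x+y$ and $x-y$ are orthogonal, and
$$2b_{ij}(x,x)-2b_{ij}(y,y)=b_{ij}(x+y,x-y)+b_{ij}(x-y,x+y).$$
Step 3 gives $|b_{ij}(y,y)|\le C\varepsilon$.

Now take any pair $(u,v)$. If $P_Sv=0$, it is allowed. Otherwise put $y=P_Sv/\|P_Sv\|$ and $\alpha=\langle u,y\rangle$. Then
$$b_{ij}(u,v)=b_{ij}(u-\alpha y,v)+\alpha\,b_{ij}(y,v-P_Sv)+\alpha\|P_Sv\|\,b_{ij}(y,y).$$
The first two pairs on the right are allowed. This proves (10) for all $i\ne j$.

**Step 5: Bound the diagonal blocks.** By splitting into layers, it suffices to consider unit vectors $u\in G_l$ and $v\in G_k$ with $l<k$. Let $\Theta_t$ be the matrix with entries $b_{ij}(u,v)$ for $l<i,j\le k$. Let $\Theta_1$ be the same matrix at $t=1$.

For $s\in\mathbb R$ put $h_sx=x+s\langle v,x\rangle u$. The nested vector $h_s\omega$ arises from $\omega$ by replacing $v^{[i]}$ with $(v+su)^{[i]}$ for $l<i\le k$. By (7),
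$$|\det(I+s\Theta_1)|=|f(h_s\omega)|\le(1+s^2)^{m/2}.$$
The coefficients of this polynomial in $s$ are therefore bounded by $C$. Newton's identities give $|\operatorname{tr}\Theta_1^2|\le C$.

Since $(\Theta_t)_{ij}=t^{2(k-l)+2(j-i)}(\Theta_1)_{ij}$, we have $|\operatorname{tr}\Theta_t^2|\le Ct^4$. The entries are real, so Step 4 yields
$$\sum_i(\Theta_t)_{ii}^2=\operatorname{tr}\Theta_t^2-\sum_{i\ne j}(\Theta_t)_{ij}(\Theta_t)_{ji}\le C\varepsilon^2 .$$
This completes the proof of (10).

**Step 6: Conclude by continuity.** Summing (10) over the $m^2$ blocks gives a constant $c\ge1$, depending only on $m$, such that
$$\delta(t)\le c\big(t^2+\delta(t)^2\big)\qquad\text{whenever }\delta(t)\le1 .$$
For $t\le1/(3c)$ this excludes the value $\delta(t)=1/(2c)$, because $1/9+1/4<1/2$. The function $\delta$ is continuous, and it tends to zero as $t\downarrow0$ by (8). Hence $\delta(1/(3c))<1/(2c)$. Using (8) again, $\|T\|\le(3c)^{4m-2}$. ∎

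### S.4. Proof of Proposition 4.2

Put $L=(K/\lambda)^{1/2}$ and $P=P_{F^p}$. Condition (5) implies
$$\|Px\|\le\|(I-P)x\|+\|Lx\|,\qquad x\in H^p.\tag{13}$$
By compactness, there is a finite-dimensional $G\perp F$ such that $\|Lx\|\le\|x\|$ whenever $x\perp(F\oplus G)^p$. Let $\tilde L$ be the nonnegative operator on $G^p$ with
$$\|\tilde Lx\|=\operatorname{dist}\big(Lx,L(F^p)\big).$$

The subspace
$$E=\{(y,x)\in G^p\times G^p:\ y+\tilde Lx=0\}$$
has the nested complement $G^p\times\{0\}$. Theorem 4.1 with $m=2p$ gives a nested complement $\tilde U\times\tilde W$ whose projection $\Pi$ has norm at most a constant $C$ depending only on $p$. The product $W=F^p\oplus\tilde W$ is nested.

For the first assertion, write $w\in W$ as $z+\tilde w$ with $z\in F^p$ and $\tilde w\in\tilde W$. Since $\Pi(\tilde L\tilde w,0)=(0,\tilde w)$,
$$\|\tilde w\|\le C\|\tilde L\tilde w\|\le C\|Lw\| .$$
By (13), $\|z\|\le(C+1)\|Lw\|$.

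For the second assertion, split $x$ into three orthogonal components and treat them separately. If $x\in F^p$, take $w=x$. If $x\perp(F\oplus G)^p$, take $w=0$. If $x\in G^p$, write $\Pi(0,x)=(y,\tilde w)$. Then $y=\tilde L(x-\tilde w)$, and both $\|y\|$ and $\|\tilde w\|$ are at most $C\|x\|$. Choose $z\in F^p$ with $\|L(x-\tilde w-z)\|=\|y\|$. By (13),
$$\|z\|\le\|x-\tilde w\|+\|y\|\le(1+2C)\|x\| .$$
Thus $w=\tilde w+z$ has the required properties.

Finally, suppose that the last assertion fails. Then there are $\lambda_n\to0$ and unit vectors $x_n$ with $\|Px_n\|>1/2$ and $\langle Kx_n,x_n\rangle<2\lambda_n$. A weak subsequential limit $x$ satisfies $Kx=0$. Since $P$ has finite rank, $\|Px\|\ge1/2$. This contradicts injectivity. ∎

### S.5. Proof of Theorem 4.3

**Step 1: Construct the basis.** Fix an ON basis $\{e_k\}$. At stage $k$, let $F$ be the span of $e_1,\dots,e_k$ and all factors chosen at earlier stages. Apply Proposition 4.2 to $K_1$ and $F$, with $\lambda$ small enough, to obtain $W_k$.

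The factors from all stages form a chain of finite-dimensional spaces with dense union. Choosing ON bases of their successive orthogonal differences gives one ON basis of $H$. Every factor is spanned by an initial segment of this basis, and the levels at stage $k$ are at least $k$.

**Step 2: Bound the projections.** Let $W$ satisfy the two assertions of Proposition 4.2 for $K_1$, with constant $C$, and put $Q=Q^\gamma_W$. Given $x$, take $w$ as in the second assertion. Then $Qx-w=Q(x-w)\in W$, and $Q$ is a contraction for the norm $\|K_\gamma^{1/2}\cdot\|$. By (1),
$$\|Qx-w\|\le\frac{C\,\|K_\gamma^{1/2}(x-w)\|}{\sqrt{\lambda(\gamma\wedge1)}}\le C^2\sqrt{\gamma\vee\gamma^{-1}}\,\|x\| .$$
Since $\|w\|\le C\|x\|$, the bound on $\|Q\|$ follows.

**Step 3: Bound the error.** Put $b=P_{V_0}\beta^\gamma P_W$. By (2),
$$(\beta^\gamma_{\mathbf V}-b)^*=Q(\beta^\gamma-b)^*P_{V_0}.$$
Hence $\|\beta^\gamma_{\mathbf V}-\beta^\gamma\|_2\le(1+\|Q\|)\|\beta^\gamma-b\|_2$, which is the inequality in (6). Its right side tends to zero because $\beta^\gamma$ is Hilbert–Schmidt and both orthogonal projections converge strongly to the identity. ∎

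### S.6. Proof of Theorem 5.1

Since $\rho=0$, formula (4) shows that $R_O$, $R_A$ and every $R^\gamma$ have the same minimizer over $(V;V,V)$. Denote it by $\beta_V$, and write $\hat\beta$ for the estimator.

Let $r<\|B\|_2$. On the event in the theorem, $\hat\beta\ne0$, so the empirical matrix is invertible. The range of $\hat\beta(1)$ lies in $V$, so the event is empty unless $\|(I-P_V)B\|_2\le r$. Put
$$\kappa(r)=\inf\big\{\|\beta_V(2)\|_2:\ \dim V<\infty,\ \|(I-P_V)B\|_2\le r\big\}.$$
If $\|(I-P_{V_n})B\|_2\to0$, then $P_{V_n}\to I$ strongly, because $B$ has dense range. Theorem 3.2 therefore gives $\kappa(r)\to\infty$ as $r\downarrow0$.

In each environment $e\in\{O,A\}$, the residual $P_VY^e-\beta_VX^e$ is centred and uncorrelated with $P_WX^e$. By joint Gaussianity, it is independent of $P_WX^e$. Condition on all retained covariate scores in both samples, and suppose that the empirical matrix is invertible. Then $\hat\beta-\beta_V$ is a linear function of the residuals, so it is centred Gaussian.

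Take $r$ so small that $\kappa(r)>r$. The inner product of $\hat\beta(2)$ with $\beta_V(2)/\|\beta_V(2)\|_2$ is conditionally normal, possibly degenerate, with mean at least $\kappa(r)$. Since $\beta^\gamma(2)=0$, the event forces this variable into $[-r,r]$. Whatever its variance, a normal density is at most $1/(2s)$ at distance $s$ from its mean. The probability is therefore at most $r/(\kappa(r)-r)$. This bound does not depend on $N$, $\gamma$ or $V$, and it tends to zero. ∎

### S.7. Proof of Theorem 5.3

Fix $\gamma$. We work on the event $\Delta_N\le c\lambda_N$, where $c\le1/2$ is a small constant depending on $p$ and $\gamma$. Its probability tends to one.

**Step 1: Pass to the population operator.** For fixed $k$ and large $N$, the last assertion of Proposition 4.2 gives
$$2P_{F_k^p}\preceq\tfrac12I+K_1/\lambda_N\preceq I+\hat K_1/\lambda_N .$$
Thus $k_N\to\infty$ in probability.

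Since $|\langle(\hat K_1-K_1)x,x\rangle|\le c\lambda_N\|x\|^2$, both assertions of Proposition 4.2 hold for $\hat W$ and $K_1$, with a larger constant. Steps 2 and 3 of S.5 apply to any such subspace. The sieve contains $F_{k_N}$ in every coordinate, so
$$\|\beta^\gamma_{\hat{\mathbf V}}-\beta^\gamma\|_2\le C_{p,\gamma}\,\|\beta^\gamma-P_{F_{k_N}}\beta^\gamma P_{F_{k_N}^p}\|_2=o_{\mathbb P}(1).$$

**Step 2: Bound the sampling error.** Let $D$ and $\hat D$ be the compressions of $K_\gamma$ and $\hat K_\gamma$ to $\hat W$. By (1) and the first assertion of Proposition 4.2, $D\succeq c'\lambda_NI$ for some $c'>0$ depending only on $p$ and $\gamma$. For small $c$, it follows that $\hat D\succeq c'\lambda_NI/2$.

On $\hat W$, the normal equations give
$$(\hat\beta^\gamma_{\hat{\mathbf V}}-\beta^\gamma_{\hat{\mathbf V}})\hat D=P_{V_0}(\hat Z_\gamma-Z_\gamma)-\beta^\gamma_{\hat{\mathbf V}}(\hat D-D).$$
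Consequently,
$$\|\hat\beta^\gamma_{\hat{\mathbf V}}-\beta^\gamma_{\hat{\mathbf V}}\|_2\le C_{p,\gamma}\,(1+\|\beta^\gamma\|_2)\,\Delta_N/\lambda_N=o_{\mathbb P}(1).$$

Under fourth moments, the empirical operators are averages of independent Hilbert–Schmidt operators with finite variance. Then $\Delta_N=O_{\mathbb P}(N^{-1/2})$, so $\lambda_N=N^{-1/4}$ satisfies the hypothesis. ∎
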